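# When is an inverse robust optimization problem convex? A Borell theorem for sets containing the nominal scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse robust optimization problem asks for a decision that respects a given budget on a set of scenarios of largest merit. This set has to contain the nominal scenario. We ask for which merit measures every convex instance leads to a log-concave, quasi-concave or, more generally, $s$-concave maximization problem. Without the nominal scenario, the answer is Borell's theorem.

In this article, we answer the question for all smooth positive densities, all dimensions $m\ge2$ and all exponents $s$. We prove that a Brunn–Minkowski inequality holds for all convex sets containing the nominal scenario if and only if it holds for homothetic simplices containing it. This is in turn equivalent to an explicit matrix inequality on each segment starting at the nominal scenario. The resulting class is strictly larger than Borell's. For example, independent Student distributions with $\nu\ge 2m-1$ degrees of freedom always give a log-concave problem, although their joint density is not even quasi-concave. This fails for $\nu<2m-2$.

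## 1 Introduction

A decision maker often knows better how much a safe decision may cost than which scenarios it should withstand. Berthold, Heller and Seidel [2] formalized this situation as the *inverse robust optimization problem* (IROP). One fixes a budget for the loss in the objective and maximizes a *merit function* of the set of covered scenarios. The nominal scenario must always be covered. If the distribution of the uncertain parameter is known, the natural merit is probability.

The authors of [2] point out that tractability depends on the merit function. Their last example turns out to be a convex program [2, Proposition 5.1]. Its objective is the normal probability of an interval $[d_1,d_2]$, and this is concave because the nominal scenario forces $d_1\le0\le d_2$. Thus, the nominal constraint can create concavity. This leads to our question: *for which distributions does every convex instance of the IROP have a concave objective, up to a power or a logarithm?*

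Without the nominal constraint, the answer is classical. Prékopa [15] showed that a log-concave density suffices, and Borell [3] characterized all admissible measures. In particular, the density must have convex superlevel sets. This excludes common models such as independent Student distributions and many mixtures of normal distributions.

Convex sets containing the origin have been studied for particular measures. Gardner and Zvavitch [7] asked whether the Gaussian measure in $\mathbb R^m$ is $1/m$-concave on them, and Nayar and Tkocz [14] gave a counterexample. Kolesnikov and Livshyts [10] proved the exponent $1/(2m)$. Aishwarya and Rotem [1] and Xiong and Yang [16] obtained bounds for homogeneous convex potentials. Recently, Yang [17] found the optimal Gaussian exponent. All these results improve the exponent of a measure that is already log-concave. To our knowledge, no characterization of the admissible measures was known for any exponent.

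We give such a characterization. It assumes neither symmetry nor any convexity of the density. It says that the only obstructions are infinitely thin cones with apex at the nominal scenario, which are translated and dilated. Borell's pointwise condition is thereby replaced by an averaged one, in which the bulk of a distribution can compensate for its tails.

The article is organized as follows. Section 2 contains the characterization and its proof. In Section 3 we evaluate it for two families of merit functions. Section 4 relates it to earlier results, and Section 5 gives examples outside Borell's class. We end with a short conclusion.

## 2 The convex inverse robust optimization problem

Let $m\ge2$ and put $k:=m-1$. The uncertainty set $\mathcal U\subseteq\mathbb R^m$ is open and convex, and we choose coordinates in which the nominal scenario is $0\in\mathcal U$. A *convex instance* consists of a convex set $X\subseteq\mathbb R^n$ and jointly convex functions $f,g:X\times\mathcal U\to\mathbb R$ such that the nominal value
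$$f^*:=\min\{f(x,0):x\in X,\ g(x,0)\le0\}$$
exists. With the Borel sets as cover space and a budget $\epsilon\ge0$, the problem of [2] reads
$$
\begin{aligned}
V^*(\epsilon):=\sup_{x\in X,\ W\in\mathcal B(\mathcal U)}\ &V(W)\\
\text{s.t. }\ &f(x,u)\le f^*+\epsilon,\quad g(x,u)\le0\qquad\forall u\in W,\\
&0\in W.
\end{aligned}
$$

**Assumption 2.1.** The merit function is $V(W)=\int_W\rho(u)\,du$, where

1. $\rho:\mathcal U\to(0,\infty)$ is continuous and integrable,
2. $\rho$ is $C^2$ on $\mathcal U\setminus\{0\}$, and $|\nabla\rho(u)|+|u|\,\|\nabla^2\rho(u)\|$ is bounded near $0$.

This includes every positive $C^2$ density. For a fixed decision, the best choice of $W$ is
$$S(x,\epsilon):=\{u\in\mathcal U: f(x,u)\le f^*+\epsilon,\ g(x,u)\le0\}.$$
So the IROP maximizes the *coverage* $p(x,\epsilon):=V(S(x,\epsilon))$ with respect to $x$. The domain of $p$ is the convex set $\mathcal D:=\{(x,\epsilon)\in X\times[0,\infty):0\in S(x,\epsilon)\}$.

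For $s\in[-\infty,1]$ and $\lambda\in(0,1)$, let $\mu_s^\lambda(a,b):=((1-\lambda)a^s+\lambda b^s)^{1/s}$. This is read as $a^{1-\lambda}b^\lambda$ for $s=0$ and as $\min\{a,b\}$ for $s=-\infty$, and it is extended continuously to $ab=0$. A function $F\ge0$ is *$s$-concave* if $F((1-\lambda)x+\lambda y)\ge\mu_s^\lambda(F(x),F(y))$ for all $x,y,\lambda$. The cases $s=0$ and $s=-\infty$ are log-concavity and quasi-concavity.

Next we define the test. A pair $\xi=(t,v)\in\mathbb R\times\mathbb R^m$ describes the homotheties $u\mapsto u+\eta Y$ with $Y=v+tu$. The first two derivatives of $(1+\eta t)^m\rho(u+\eta Y)$ at $\eta=0$ are
$$\ell_\xi:=mt\rho+\nabla\rho\cdot Y,\qquad q_\xi:=mk\,t^2\rho+2mt\,\nabla\rho\cdot Y+Y^\top\nabla^2\rho\,Y .$$
Let $\mathbb S$ be the unit sphere. For $z=R\theta\in\mathcal U$ with $R>0$ and $\theta\in\mathbb S$, we set
$$M_z:=\int_0^Rr^k\rho(r\theta)\,dr,\quad L_z(\xi):=\int_0^Rr^k\ell_\xi(r\theta)\,dr,\quad Q_z(\xi):=\int_0^Rr^kq_\xi(r\theta)\,dr .$$
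The terms containing $t$ are the $r$-derivatives of $tr^m\rho$, $t^2r^2(r^k\rho)'$ and $2tr^m\nabla\rho\cdot v$. With $e:=tR$ and $w(R):=R^k\rho(R\theta)$, we therefore have
$$L_z(\xi)=we+\gamma\cdot v,\qquad Q_z(\xi)=w'e^2+2eR^k\nabla\rho(z)\cdot v+v^\top Hv,\tag{1}$$
where $\gamma:=\int_0^Rr^k\nabla\rho(r\theta)\,dr$ and $H:=\int_0^Rr^k\nabla^2\rho(r\theta)\,dr$.

**Definition 2.2.** The density satisfies the *ray condition* with exponent $s>-\infty$ if
$$M_z\,Q_z(\xi)\le(1-s)\,L_z(\xi)^2\qquad\text{for all }z\in\mathcal U\setminus\{0\},\ \xi\in\mathbb R^{m+1}.$$
For $s=-\infty$, we require $Q_z(\xi)\le0$ whenever $L_z(\xi)=0$.

For each $z$, this is a semidefiniteness condition on a matrix of order $m+1$ that is built from one-dimensional integrals.

**Theorem 2.3.** Let Assumption 2.1 hold and let $s\in[-\infty,1]$. The following are equivalent.

- **(a)** For every convex instance, the coverage $p$ is $s$-concave on $\mathcal D$.
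- **(b)** For all compact convex sets $A,B\subset\mathcal U$ containing $0$ and all $\lambda\in(0,1)$,
$$V((1-\lambda)A+\lambda B)\ge\mu_s^\lambda(V(A),V(B)).$$
- **(c)** The inequality in (b) holds whenever $A,B\subset\mathcal U$ are positively homothetic simplices containing $0$.
- **(d)** The ray condition holds with exponent $s$.

For $s>-\infty$ they are also equivalent to (e), and for $s=-\infty$ to (f).

- **(e)** For every convex instance, $V^*$ is an $s$-concave function of the budget.
- **(f)** For every convex instance and budget, each strict local maximizer of $p(\cdot,\epsilon)$ is global.

If (d) fails, there are counterexamples with one decision variable, a linear objective and $m+1$ uncertain linear constraints.

The main implication is (d) $\Rightarrow$ (b). The idea is to realize an arbitrary deformation of a convex body by a vector field that agrees with a homothety along each ray.

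We write $\nabla_{\mathbb S}$ and $\Delta_{\mathbb S}$ for the spherical gradient and Laplacian. Given smooth functions $\psi,t:\mathbb S\to\mathbb R$, we define
$$a:=-\tfrac1k\Delta_{\mathbb S}\psi,\qquad v:=\nabla_{\mathbb S}\psi+a\theta,\qquad\xi:=(t,v),\qquad Y(r\theta):=v(\theta)+t(\theta)\,r\theta.\tag{2}$$
A linear function $\psi(\theta)=v_0\cdot\theta$ gives the constant field $v=v_0$.

**Lemma 2.4.** Let $K\subset\mathcal U$ be a convex body with $0\in\operatorname{int}K$ and boundary points $z(\theta)=R(\theta)\theta$. Let $\chi$ be smooth, compactly supported in $\mathbb R^m\setminus\{0\}$ and equal to $1$ near $\partial K$. With $Y$ as in (2), put $\Phi_\eta:=\mathrm{id}+\eta\chi Y$ and $\Psi(\eta):=V(\Phi_\eta K)$. Then $\Psi$ is $C^2$ near $0$, and
$$\Psi'(0)=\int_{\mathbb S}L_{z(\theta)}(\xi(\theta))\,d\theta,\qquad\Psi''(0)\le\int_{\mathbb S}Q_{z(\theta)}(\xi(\theta))\,d\theta .$$
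If $\psi$ is linear, equality holds.

*Proof.* For any smooth field $Y$, the first derivative of $\rho(u+\eta Y)\det(I+\eta DY)$ at $\eta=0$ is $\operatorname{div}(\rho Y)$. The second derivative is
$$Y^\top\nabla^2\rho\,Y+2(\nabla\rho\cdot Y)\operatorname{div}Y+\rho\big((\operatorname{div}Y)^2-\operatorname{tr}[(DY)^2]\big).\tag{3}$$
By the product rule, (3) is the divergence of $Z:=\operatorname{div}(\rho Y)\,Y-\rho\,(DY)Y$.

For small $\eta$, the map $\Phi_\eta$ is a diffeomorphism of $\mathbb R^m$ that fixes a neighborhood of $0$. We change variables and apply the above to $\chi Y$. This shows that $\Psi$ is $C^2$ and that $\Psi'(0)$ and $\Psi''(0)$ are the outward fluxes of $\rho Y$ and $Z$ through $\partial K$.

Now we use the form (2). At the point $r\theta$ we have $(DY)\theta=t\theta$. For $\omega\perp\theta$, the component of $(DY)\omega$ orthogonal to $\theta$ is $t\omega+r^{-1}E\omega$. Here $E:=\nabla^2_{\mathbb S}\psi+aI$ is a symmetric map of $\theta^\perp$ with trace zero. Hence $DY$ is block triangular, and
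$$\operatorname{div}Y=mt,\qquad\operatorname{tr}[(DY)^2]=mt^2+r^{-2}\operatorname{tr}(E^2).$$
Consequently,
$$\operatorname{div}(\rho Y)=\ell_{\xi(\theta)},\qquad\operatorname{div}Z=q_{\xi(\theta)}-\rho\,r^{-2}\operatorname{tr}(E^2)\le q_{\xi(\theta)}.$$

We apply the divergence theorem to $K\setminus\{|u|<\delta\}$ and let $\delta\to0$. The functions $\ell_\xi=O(1)$ and $q_\xi=O(1/r)$ are integrable, and the flux of the bounded field $\rho Y$ through $\{|u|=\delta\}$ tends to zero. It remains to show that
$$\lim_{\delta\to0}\int_{|u|=\delta}Z\cdot\theta\le0.\tag{4}$$
Regard $v$ as a $0$-homogeneous field. Since $(Dv)u=0$, we have $Z=-\rho\,(Dv)v+O(1)=O(1/r)$. For $m\ge3$ the limit in (4) is therefore zero.

For $m=2$, let primes denote angular derivatives. Then $v=\psi'\theta^\perp-\psi''\theta$ and $v'=-(\psi'+\psi''')\theta$. As $(Dv)v=\psi'v'/r$, the limit equals
$$\rho(0)\int_0^{2\pi}\psi'(\psi'+\psi''')=\rho(0)\int_0^{2\pi}\big((\psi')^2-(\psi'')^2\big).$$
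This is nonpositive by Wirtinger's inequality. For linear $\psi$, both $E$ and this integral vanish. $\square$

In the next lemma we choose $t$ to match a given motion of the boundary. We then choose $\psi$ so that all rays gain mass at the same relative rate.

**Lemma 2.5.** Let $G:\mathbb R\times\mathbb R^m\to\mathbb R$ be smooth and convex with $G(0,0)<0$. Put $K_\eta:=\{u:G(\eta,u)\le0\}$, and assume that $K_0$ is a compact subset of $\mathcal U$ with boundary points $z(\theta)=R(\theta)\theta$. Then $P(\eta):=V(K_\eta)$ is $C^2$ near $0$, and there is $\xi\in L^2(\mathbb S;\mathbb R^{m+1})$ with
$$L_{z(\theta)}(\xi(\theta))=\frac{P'(0)}{P(0)}M_{z(\theta)}\ \text{ a.e.},\qquad P''(0)\le\int_{\mathbb S}Q_{z(\theta)}(\xi(\theta))\,d\theta.\tag{5}$$

*Proof.* By convexity, the radial derivative $G_r:=\nabla_uG\cdot\theta$ is positive on $\partial K_0$. By the implicit function theorem, the radial function of $K_\eta$ is smooth in $(\theta,\eta)$ for small $\eta$. Let $\dot R$ be its $\eta$-derivative at $0$. Polar coordinates show that $P$ is $C^2$, with
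$$P(0)=\int_{\mathbb S}M_{z(\theta)}\,d\theta,\qquad P'(0)=\int_{\mathbb S}w\dot R\,d\theta,\qquad w=R^k\rho(z(\theta)).\tag{6}$$

First, let $\psi$ be any smooth function, and use (2) with $t$ defined by
$$tR=\dot R-a+\nabla_{\mathbb S}\psi\cdot\nabla_{\mathbb S}R/R.\tag{7}$$
Differentiating the equation $G=0$ of the boundary gives $G_\eta=-G_r\dot R$, and $\nabla_uG\cdot\omega=-G_r\,\omega\cdot\nabla_{\mathbb S}R/R$ for $\omega\perp\theta$. Thus, (7) says that $G_\eta+\nabla_uG\cdot Y=0$ on $\partial K_0$. Since $G$ is convex, it follows that
$$G(\eta,u+\eta Y(u))\ge0\qquad\text{for all }u\in\partial K_0.$$
For small $\eta$, the connected set $\operatorname{int}K_\eta=\{G(\eta,\cdot)<0\}$ therefore misses the boundary of $\Phi_\eta K_0$. Both sets contain $0$, so $K_\eta\subseteq\Phi_\eta K_0$. Hence $P\le\Psi$ with equality at $\eta=0$, which gives $P''(0)\le\Psi''(0)$. Lemma 2.4 now yields the inequality in (5).

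The map $\psi\mapsto\xi$ is continuous from the Sobolev space $H^2(\mathbb S)$ to $L^2$, and the coefficients of $Q_{z(\theta)}$ are bounded. So this inequality holds for all $\psi\in H^2(\mathbb S)$.

In a second step, we choose $\psi$. Let
$$J(\theta):=\int_0^{R(\theta)}r^{k-1}\rho(r\theta)\,dr.$$
This is a positive $C^1$ function. For $\omega\perp\theta$, integration by parts and differentiation under the integral give
$$\gamma\cdot\theta=w-kJ,\qquad\nabla_{\mathbb S}J\cdot\omega=w\,\omega\cdot\nabla_{\mathbb S}R/R+\gamma\cdot\omega.$$
Inserting (2) and (7) into (1), we find
$$L_{z(\theta)}(\xi(\theta))=w\dot R-kaJ+\nabla_{\mathbb S}J\cdot\nabla_{\mathbb S}\psi=w\dot R+\operatorname{div}_{\mathbb S}(J\,\nabla_{\mathbb S}\psi).$$
The equation in (5) thus becomes
$$\operatorname{div}_{\mathbb S}(J\,\nabla_{\mathbb S}\psi)=\frac{P'(0)}{P(0)}M_{z(\theta)}-w\dot R.$$
The right-hand side is continuous, and it has mean zero by (6). As $\mathbb S$ is connected, the Lax–Milgram theorem provides a weak solution. Since $J$ is $C^1$, this solution lies in $H^2(\mathbb S)$ by interior regularity [8, Theorem 8.8]. $\square$

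*Proof of Theorem 2.3.* **(d) $\Rightarrow$ (b).** Consider the compact convex set
$$C:=\{(x,u):x\in[0,1],\ u\in(1-x)A+xB\}.$$
Convolve $\operatorname{dist}(\cdot,C)$ with a smooth probability density supported in the ball of radius $\delta$, and subtract $2\delta$. The result $G$ is smooth and convex. It is negative on $C$, and $G\le\delta$ implies $\operatorname{dist}(\cdot,C)\le4\delta$.

For small $\delta$ and $(x,y)\in[0,1]\times[0,\delta]$, the set $\{G(x,\cdot)\le y\}$ is therefore a convex body in $\mathcal U$ with $0$ in its interior. Let $P(x,y)$ be its merit. As in Lemma 2.5, the function $P$ is $C^2$, and $\partial_yP>0$. Moreover, $P(x,0)\to V((1-x)A+xB)$ as $\delta\to0$. So it suffices to show that $P(\cdot,0)$ is $s$-concave.

Let $s>-\infty$. Lemma 2.5 applies at every $x\in[0,1]$. Together with the ray condition, it gives
$$\partial_x^2P\le(1-s)\int_{\mathbb S}\frac{L_{z(\theta)}(\xi(\theta))^2}{M_{z(\theta)}}\,d\theta=(1-s)\frac{(\partial_xP)^2}{P}.$$
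This means that $P^s/s$, or $\log P$ for $s=0$, is concave in $x$.

Let $s=-\infty$. We apply Lemma 2.5 to $(\eta,u)\mapsto G(x+\eta,u)-y-\eta\sigma$ with $\sigma\in\mathbb R$. With the ray condition, it shows that the second derivative of $P$ in the direction $(1,\sigma)$ is nonpositive whenever the first one vanishes.

Suppose that $\alpha_0:=\min_xP(x,0)$ is smaller than both $P(0,0)$ and $P(1,0)$. Choose $\alpha>\alpha_0$ below these two values and below $\min_xP(x,\delta)$. On a component of $\{x:P(x,0)<\alpha\}$, the equation $P(x,y(x))=\alpha$ defines a positive $C^2$ function $y$ that tends to $0$ at both endpoints. Differentiating this equation twice gives $y''\ge0$, a contradiction. The same argument applies on every subinterval of $[0,1]$, so $P(\cdot,0)$ is quasi-concave.

**(b) implies (a), (c), (e) and (f).** Let $d_0,d_1\in\mathcal D$, and let $A\subseteq S(d_0)$ and $B\subseteq S(d_1)$ be compact convex sets containing $0$. By joint convexity,
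$$(1-\lambda)A+\lambda B\subseteq S((1-\lambda)d_0+\lambda d_1).$$
Exhausting $S(d_0)$ and $S(d_1)$ gives (a). Taking suprema over the decisions gives (e). A strict local maximizer of a quasi-concave function is global, which gives (f). Statement (c) is a special case of (b).

**If (d) fails, all other statements fail.** Let the ray condition be violated at $z=R\theta$. Fix a $k$-dimensional simplex $T\subset\theta^\perp$ and let $\Sigma_\delta:=\operatorname{conv}(\{0\}\cup(z+\delta T))$. If $F$ is continuous away from $0$ and $F=O(1/|u|)$, dominated convergence gives
$$\frac{R^k}{\delta^k\operatorname{vol}_k(T)}\int_{\Sigma_\delta}F\longrightarrow\int_0^Rr^kF(r\theta)\,dr\qquad(\delta\to0).$$
We translate $\Sigma_\delta$ slightly to obtain a simplex $\Sigma\subset\mathcal U$ with $0$ in its interior. Up to a common positive factor, $V(\Sigma)$ and the forms $\int_\Sigma\ell_\xi$ and $\int_\Sigma q_\xi$ are then as close to $M_z$, $L_z$ and $Q_z$ as we wish.

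We use Lemma 2.4 with constant $\xi=(t,v)$. Here $\Phi_\eta\Sigma=(1+\eta t)\Sigma+\eta v$, since both sets have the same boundary. Hence the three quantities above equal $\Psi(0)$, $\Psi'(0)$ and $\Psi''(0)$. Note that $L_z(1,0)=Rw>0$. After a small change of $t$ in the violating vector $\xi$, and possibly a change of sign, we can therefore arrange that at $\eta=0$
$$\Psi'>0\ \text{ and }\ \Psi\Psi''>(1-s)(\Psi')^2\quad\text{if }s>-\infty,\qquad\Psi'=0<\Psi''\quad\text{if }s=-\infty.$$
In both cases, $\Psi$ is not $s$-concave on any neighborhood of $0$. So (b) and (c) fail.

Write $\Sigma=\{u:a_j\cdot u\le1,\ j=0,\dots,m\}$. Take a small interval $X=[x_0,x_1]$ around $0$ and
$$g(x,u):=\max_j\big(a_j\cdot u-1-x(t+a_j\cdot v)\big).$$
For $f=0$ we have $p(x,\epsilon)=\Psi(x)$, so (a) fails. If $s=-\infty$, both endpoints of $X$ are strict local maximizers. We can choose them with different values, so (f) fails. If $s>-\infty$, we take $f(x,u)=x$ instead. Then $V^*(\epsilon)=\Psi(x_0+\epsilon)$ for $\epsilon\le x_1-x_0$, so (e) fails. $\square$

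## 3 Choice of merit function

This section evaluates the ray condition for two common ways of modeling a distribution.

**Independent parameters.** Let $\mathcal U$ be a product of open intervals $I_i\ni0$. Let $\rho=\exp(-\varphi)$ be integrable, where $\varphi(u)=\sum_i\varphi_i(u_i)$, $\varphi_i\in C^2(I_i)$ and $\varphi_i'(0)=0$. We define
$$c_i(y):=\varphi_i''(y)+\frac{\varphi_i'(y)}{y},\qquad h_i(y):=\varphi_i''(y)-\frac{\varphi_i''(y)^2}{c_i(y)},$$
with $c_i(0):=2\varphi_i''(0)$, and we assume $c_i>0$ on $I_i$.

Since $(y\varphi_i')'=yc_i$, each marginal density then decreases away from $0$, but it may have heavy tails. The function $h_i$ has the sign of $\varphi_i''$. The following test thus asks each marginal separately to be log-concave on average.

**Theorem 3.1.** Suppose that for all $i$ and all $b\in I_i$,
$$\int_{\operatorname{conv}\{0,b\}}|y|^{m-1}h_i(y)\exp(-\varphi_i(y))\,dy\ge0.\tag{8}$$
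Then $p$ and $V^*$ are log-concave for every convex instance.

*Proof.* Fix $z=R\theta$ and $\xi=(t,v)$. Let $u=r\theta$ be random, where $r$ has the density $r^k\rho(r\theta)/M_z$ on $(0,R]$. Put $F:=\nabla\varphi\cdot(v+tu)$. The definitions of $L_z$ and $Q_z$ give
$$\frac{Q_z(\xi)}{M_z}-\frac{L_z(\xi)^2}{M_z^2}=\operatorname{Var}F-\mathbb E\sum_i\varphi_i''(u_i)(v_i+tu_i)^2-mt^2.\tag{9}$$

We use the Brascamp–Lieb inequality [4, Theorem 4.1]. For a density proportional to $\exp(-\Lambda)$ on an interval, with $\Lambda''>0$, it states that $\operatorname{Var}F\le\mathbb E[(F')^2/\Lambda'']$. In the variable $\tau=\log r$, we have $\Lambda=\varphi(u)-m\tau$ and
$$\Lambda''=\sum_iu_i^2c_i,\qquad F'=\sum_iu_i(\varphi_i''v_i+tu_ic_i).$$
By the Cauchy–Schwarz inequality,
$$\frac{(F')^2}{\Lambda''}\le\sum_i\frac{(\varphi_i''v_i+tu_ic_i)^2}{c_i}=\sum_i\Big(\varphi_i''\cdot(v_i+tu_i)^2-h_iv_i^2+t^2u_i\varphi_i'\Big).$$
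Hence (9) is at most
$$-\sum_iv_i^2\,\mathbb Eh_i(u_i)-t^2\big(m-\mathbb E[u\cdot\nabla\varphi]\big).$$

The last bracket equals $L_z(1,0)/M_z>0$. If $\theta_i=0$, then $\mathbb Eh_i(u_i)=\varphi_i''(0)/2>0$. Otherwise, $u_i$ takes values on one side of $0$. Its density is $|y|^{m-1}\exp(-\varphi_i(y))$ times a nonnegative function that is nonincreasing in $|y|$. Such a function is a mixture of indicators of intervals $\operatorname{conv}\{0,b\}$, so (8) gives $\mathbb Eh_i(u_i)\ge0$. Thus, the ray condition holds with $s=0$. $\square$

**Level sets of a prescribed shape.** Let $\mathcal U=\mathbb R^m$ and $\rho(u)=\phi(N(u))$, where $\phi\in C^2([0,\infty))$ is positive and nonincreasing and $\int_0^\infty r^k\phi(r)\,dr<\infty$. The gauge $N$ is convex and positively $1$-homogeneous, and it is positive and $C^2$ away from $0$. It need not be symmetric.

**Proposition 3.2.** The set of exponents $s$ for which the statements of Theorem 2.3 hold does not depend on $N$.

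*Proof.* Fix $z=R\theta$ and put $\bar v:=(\nabla N(\theta)\cdot v)\,\theta/N(\theta)$. Along the ray, $\nabla N$ is constant, $\nabla^2N$ is positive semidefinite and $(\nabla^2N)\theta=0$. Since $\phi'\le0$, we obtain
$$\nabla\rho\cdot v=\nabla\rho\cdot\bar v,\qquad v^\top\nabla^2\rho\,v\le\bar v^\top\nabla^2\rho\,\bar v.$$
By (1), it is enough to test vectors $v$ parallel to $\theta$. These tests involve only the function $r\mapsto\phi(N(\theta)r)$. The factor $N(\theta)$ disappears when we rescale $r$, $R$ and $v$. $\square$

## 4 Comparison to other convexity results

### 4.1 Convex measures and chance constraints

For $s<1/m$, Borell [3] showed that a measure with a continuous positive density satisfies the inequality in (b) for arbitrary convex bodies exactly if the density is $\frac{s}{1-ms}$-concave. For $s=-\infty$, this exponent is read as $-1/m$.

Let $s$ be finite and let $\rho=\exp(-\varphi)$ be $C^2$. As $R\to0$, the ray condition becomes
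$$mt^2+v^\top\nabla^2\varphi(0)v\ge s\,(mt-\nabla\varphi(0)\cdot v)^2.$$
Optimizing over $t$ gives $\nabla^2\varphi\succeq\frac{s}{1-ms}\nabla\varphi\nabla\varphi^\top$ at $0$, which is the differential form of Borell's condition. So this condition is needed at the nominal scenario, while elsewhere the Hessian enters only through averages along segments.

Another way to leave Borell's class is *eventual convexity* of chance constraints [9, 12]. It gives convex superlevel sets above some probability threshold. Theorem 2.3 needs no threshold and uses the nominal constraint instead.

### 4.2 Brunn–Minkowski inequalities for restricted classes of sets

For the standard Gaussian measure, Yang [17] proved that the largest exponent in (b) is
$$1-\frac{2}{m-1}\,\frac{\Gamma(m/2)^2}{\Gamma((m-1)/2)^2}.$$
By Proposition 3.2, the same number is optimal for every density $\exp(-N(u)^2/2)$ with $N$ as above. For these densities, lower bounds were given in [1, 16].

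Several ingredients of our proof have predecessors. The use of second variations goes back to Colesanti [5] and to Kolesnikov and Milman [11]. Thin translated cones are the counterexamples in [14, 16]. Estimates along rays appear in [16, 17], where they start from the solution of a Neumann problem on the body. The new ingredient is the field (2), which comes from an equation on the sphere. It reproduces exactly the forms that thin cones test, and this is why the condition is both necessary and sufficient.

Measures that are not log-concave have been treated for unconditional sets [13] and, under rotation invariance, for symmetric convex sets [6]. Our hypothesis $c_i>0$ expresses convexity of the potential on a logarithmic scale, which is also the hypothesis in [6]. The sets $S(x,\epsilon)$ have no such symmetries in general.

## 5 Examples

We give two examples in which the density is not quasi-concave. Without the nominal constraint, even the probability of a small ball is then not a quasi-concave function of its center.

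### 5.1 Independent heavy tails

We consider independent Student distributions with $\nu>0$ degrees of freedom, centered at the nominal scenario. Statement (b) is invariant under linear changes of coordinates, so we may take
$$\rho(u)=\prod_{i=1}^m(1+u_i^2)^{-\alpha},\qquad\alpha=\frac{\nu+1}2.$$
At $(r,0,\dots,0)$ and $(0,r,0,\dots,0)$, the density has order $r^{-2\alpha}$. At the midpoint of these points, it has order $r^{-4\alpha}$. So it is not quasi-concave for any $\nu$.

**Proposition 5.1.**

1. If $\nu\ge2m-1$, then $p$ and $V^*$ are log-concave for every convex instance.
2. If $\nu<2m-2$, there is a convex instance for which they are not.
3. If $\nu<m-2$, there is a convex instance with a strict local maximizer that is not global.

The proof is given in the Appendix. We do not decide log-concavity for $2m-2\le\nu<2m-1$.

### 5.2 A contaminated normal distribution

Rare extreme scenarios are often modeled by a density
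$$\rho(u)=\exp(-|u|^2/2)+\delta\rho_1(u),$$
where $\rho_1$ is a finite positive combination of nondegenerate normal densities with arbitrary means.

An arbitrarily small contamination can destroy quasi-concavity. Take $m=2$ and $\rho_1(u)=\exp(-u_1^2/8-2u_2^2)$. Then $\rho\ge\delta\exp(-r^2/2)$ at $(2r,0)$ and $\rho\ge\exp(-r^2/2)$ at $(0,r)$, but $\rho=(1+\delta)\exp(-5r^2/8)$ at the midpoint. The IROP is more stable.

**Proposition 5.2.** For every such $\rho_1$ there is $\delta_0>0$ such that, for $0\le\delta\le\delta_0$, both $p$ and $V^*$ are log-concave for every convex instance.

The proof is again given in the Appendix.

## 6 Conclusion

We determined the smooth positive densities for which every convex inverse robust problem is $s$-concave. It suffices to test homothetic simplices, and this test can be carried out ray by ray. Requiring the nominal scenario to be covered makes the problem log-concave for distributions that the classical theory excludes. It remains open whether statements (b) and (c) of Theorem 2.3 are equivalent for measures without a smooth density.

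## Appendix: Properties of the examples in Section 5

*Proof of Proposition 5.1.*

**i) Case $\nu\ge2m-1$.** For $\varphi_i(y)=\alpha\log(1+y^2)$, we compute
$$c_i(y)=\frac{4\alpha}{(1+y^2)^2},\qquad h_i(y)=\alpha\,\frac{1-y^2}{1+y^2}.$$
The function $h_i$ is even and changes sign once on $(0,\infty)$, from positive to negative. So it suffices to check (8) for $b\to\infty$. Substituting $y\mapsto1/y$ on $(1,\infty)$, the integral becomes
$$\alpha\int_0^1\big(y^{m-1}-y^{2\alpha-m-1}\big)(1-y^2)(1+y^2)^{-\alpha-1}\,dy.$$
It is nonnegative because $\alpha\ge m$. Theorem 3.1 gives the first claim.

For the other claims, let $\theta$ be a coordinate direction and write $\rho(r)=(1+r^2)^{-\alpha}$ on this ray. For $a,b\in\mathbb R$, we test $t=(a+b)/R$ and $v=-a\theta$. From (1) and integration by parts,
$$L_z=aB+bw,\qquad Q_z=D_1(a+b)^2+D_2a^2-D_3b^2,$$
where
$$B=k\int_0^Rr^{k-1}\rho\,dr,\quad D_1=kR^{k-1}\rho(R),\quad D_2=k\int_0^Rr^{k-1}|\rho'|\,dr,\quad D_3=R^k|\rho'(R)|.$$

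**ii) Case $\nu<m-2$, that is, $2\alpha<k$.** The form $Q_z$ is positive definite in $(a,b)$ if $1/D_1+1/D_2<1/D_3$. We divide each $D_j$ by $R^{k-1}\rho(R)$ and let $R\to\infty$. The first quotient equals $k$, and the third tends to $2\alpha$. By Fatou's lemma, the lower limit of the second is at least $2\alpha k\int_0^1\tau^{k-2-2\alpha}\,d\tau$, which may be infinite. Now
$$\frac1k+\frac{\max\{k-1-2\alpha,0\}}{2\alpha k}<\frac1{2\alpha}.$$
For large $R$, the form $Q_z$ is therefore positive definite on a plane, and this plane contains a nonzero vector with $L_z=0$. The ray condition fails for $s=-\infty$, and hence for every $s$. This proves the third claim, and the second one in this range.

**iii) Case $m-2\le\nu<2m-2$.** For $(a,b)=(1,0)$ we have $M_zQ_z/L_z^2\ge M_zD_2/B^2$. We show that this exceeds $1$ for large $R$.

If $2\alpha=k$, then $M_z$ grows linearly and $B$ logarithmically. If $k<2\alpha\le m$, then $M_z\to\infty$ and $B$ is bounded. Since $D_2$ is positive and increasing, the ratio tends to infinity in both cases.

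Otherwise, $\beta:=2\alpha-m$ lies in $(0,k)$. Evaluating beta integrals gives, as $R\to\infty$,
$$M_z\to\frac{\Gamma(\frac{k+1}2)\Gamma(\frac\beta2)}{2\Gamma(\alpha)},\qquad B\to k\,\frac{\Gamma(\frac k2)\Gamma(\frac{\beta+1}2)}{2\Gamma(\alpha)},\qquad\frac{D_2}{M_z}\to k\beta.$$
So the ratio tends to $\kappa(\beta)/\kappa(k)$, where $\kappa(x):=x\,\Gamma(\frac x2)^2/\Gamma(\frac{x+1}2)^2$.

The function $d:=\Gamma'/\Gamma$ is strictly concave and satisfies $d(y+1)-d(y)=1/y$. Hence
$$(\log\kappa)'(x)=\frac1x+d\Big(\frac x2\Big)-d\Big(\frac{x+1}2\Big)<0,$$
and $\kappa(\beta)>\kappa(k)$. Thus, the ray condition fails for $s=0$. $\square$

*Proof of Proposition 5.2.* We verify the ray condition with $s=0$, using (1).

First, let $\delta=0$ and $R=\infty$. By (9) with $t=0$,
$$\frac{(\gamma\cdot v)^2}{M_z}-v^\top Hv=M_z\big(|v|^2-(v\cdot\theta)^2\operatorname{Var}r\big).$$
Integration by parts gives $\mathbb Er^2=m$ and $\mathbb Er=k\,\mathbb E[1/r]$. Since $\mathbb Er\cdot\mathbb E[1/r]>1$, we get $(\mathbb Er)^2>k$, and hence $\operatorname{Var}r<1$.

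The integrals $M_z$, $\gamma$ and $H$ converge uniformly in $\theta$ as $R\to\infty$ and $\delta\to0$. So there are constants $c,C,R_1,\delta_1>0$ such that, for $R\ge R_1$ and $\delta\le\delta_1$,
$$\frac{(\gamma\cdot v)^2}{M_z}-v^\top Hv\ge c|v|^2,\qquad\frac{|\gamma|}{M_z}\le C.$$
After enlarging $C$ and $R_1\ge1$, we also have
$$w'\le-w,\qquad R^k|\nabla\rho(z)|\le CRw\qquad(R\ge R_1).$$
Indeed, these inequalities hold for each normal component and are preserved under positive combinations. It follows that
$$\frac{L_z(\xi)^2}{M_z}-Q_z(\xi)\ge c|v|^2+we^2-4CRw\,|e|\,|v|\ge(c-4C^2R^2w)|v|^2.$$
As $R^2w\to0$ uniformly in $\theta$ and $\delta\le\delta_1$, the right-hand side is nonnegative for all $R$ beyond some $R_2\ge R_1$.

Finally, choose $\delta_0\le\delta_1$ so small that $-\log\rho$ is convex on the open ball of radius $R_2+1$ for all $\delta\le\delta_0$. By Prékopa's theorem [15], statement (b) holds with $s=0$ in this ball. Theorem 2.3, applied with the ball as uncertainty set, gives the ray condition for $R\le R_2$. $\square$
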